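# Asymptotically Smallest Finite Sets for the Chebyshev Approximation of Functions with a Bounded $(n+1)$st Derivative

Claude

*Autonomous unpublished manuscript*

**1.** Fix an integer $n\ge1$ and put $m=n+1$. We write $P_n$ for the real polynomials of degree at most $n$, and $\|\cdot\|$ for the maximum norm on $[0,1]$. For a continuous real function $f$ on $[0,1]$, let $p\in P_n$ be its polynomial of best uniform approximation, and let $\rho=\|f-p\|$. If $C\subset[0,1]$ is a finite set of at least $m$ points, let $q\in P_n$ be the best uniform approximation to $f$ on $C$, and let $\rho_C=\max_C|f-q|$. The polynomial $q$ can be computed by linear programming, and one would like to choose $C$ in advance so that $q$ is close to $p$.

Let $M>0$, $\rho_1\ge0$ and $\eta>0$ be given. Call $C$ *adequate* if $\|p-q\|<\eta$ for every $f$ such that
$$f\in C^{m}[0,1],\qquad \|f^{(m)}\|\le M,\qquad \rho\ge\rho_1. \tag{1}$$
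Let $N$ be the least number of points in an adequate set.

**2.** The convergence of $q$ to $p$ as $C$ fills the interval goes back to de la Vallée Poussin [1]. Shisha [2, Theorem 1] gave an explicit set for which $\|p-q\|<\eta$. He needs bounds for $f$, $f'$ and $f^{(m)}$, and a positive lower bound $\rho_1$ for $\rho$, which he takes from an $(n+2)$-point set. With the other data fixed, the number of his points is of order $\eta^{-1}\rho_1^{-(n+1)(n+2)/2}$ for small $\eta$ and $\rho_1$.

Rivlin and Cheney [3] estimated the discretization error in terms of the mesh $d$ of $C$. Chalmers [4] and Dunham and Williams [5] obtained the rate $d^2$ for a fixed smooth function, under suitable conditions and with a constant depending on the function. Kroó studied the deviation of $q$ from $p$ further in [6], [7]. In [8] he found, for periodic smoothness classes, the exact order of the distance from an almost best polynomial to the best one; see also the survey [9]. Explicit a priori constants of strong unicity are due to Kohlenbach [10]. Damelin and Werman [11] recently determined sharp Lipschitz constants for the map from data on a finite set to $q$.

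**3.** We shall determine $N$ asymptotically. Let
$$K_j=\frac4\pi\sum_{\nu=0}^\infty\frac{(-1)^{\nu(j+1)}}{(2\nu+1)^{j+1}}\qquad(j=0,1,\dots)$$
be the Favard constants, and put $\rho_*=\max(\rho_1,\eta/2)$. We prove (Theorem 2) that for fixed $n$, as $\rho_*/M\to0$,
$$N\sim\frac{1-2^{-(n+2)/2}}{n+2}\left(\frac{K_{n-1}K_{n+1}^{1/(n+1)}}{\pi^n\lfloor n/2\rfloor!\,\lceil n/2\rceil!}\right)^{1/2}\left(\frac M\eta\right)^{1/2}\left(\frac M{\rho_*}\right)^{1/(2n+2)}. \tag{2}$$
No relation between $\eta$ and $\rho_1$ is assumed, and $\rho_1=0$ is allowed. Sets given in closed form come asymptotically within any prescribed factor greater than 1 of (2). Moreover, the points of asymptotically smallest adequate sets must have limiting density proportional to $\max(x,1-x)^{n/2}$. Before this we prove a non-asymptotic statement (Theorem 1), which has the order (2) and an explicit constant. The Lipschitz class of [2, Theorem 2] is not considered here.

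We have not had access to [6], [7], and claim no priority for the exponents in (2) taken by themselves. What we offer as new is the exact constant, the lower bound for arbitrary sets, the limiting distribution, and the explicit bound of Theorem 1.

The proofs use the comparison theorem of Kolmogorov [13]. Lemma 2(i) is a classical device in the theory of strong unicity (see Cline [12] and [9]). The factorials in (2), and the two-level polynomials on equally spaced points that produce them, also appear in [11], together with a clustering estimate like Lemma 2(ii).

**4.** By a *cell* of $C$ we mean the closed interval between two consecutive points of $C$. Put
$$B=\frac{M}{2^{2n+1}m!}.$$
If $|f^{(m)}|\le M$ on an interval of length $h$, interpolation at the $m$ Chebyshev zeros of that interval has error at most $Bh^m$. In particular, (1) implies $\rho\le B$.

**THEOREM 1.** *Let $0\le\rho_1\le B$ and $0<\eta\le3B$, and put $H=\{\max(\rho_1,\eta/3)/B\}^{1/m}$. A finite set $C\subset[0,1]$ containing $0$ and $1$ is adequate if the length $d$ of its largest cell satisfies*
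$$d\le\frac1{n^2}\left(\frac{n!\,H\eta}{8M}\right)^{1/2}. \tag{3}$$

**REMARK 1.** If $\eta>3B$, one may use the set belonging to $\eta=3B$. No bound for $f$ or $f'$ is needed. By Theorem 2, when $\rho_*/M$ is small, the smallest equally spaced set satisfying (3) has at most a constant times $N$ points, the constant depending only on $n$.

**5.** The proofs of both theorems rest on three lemmas.

**LEMMA 1.** *Let $\varphi\in C^m[0,1]$, $\|\varphi^{(m)}\|\le M$ and $0<H\le1$, and put $T=\max(\|\varphi\|,BH^m)$. Then $\|\varphi''\|\le24n^4T/H^2$. If $\|\varphi\|\le BH^m$, then also $\|\varphi^{(n)}\|\le9MH/8$.*

*Proof.* Let $J\subset[0,1]$ be any interval of length $H/4$, and let $P\in P_n$ interpolate $\varphi$ at the $m$ Chebyshev zeros of $J$. On $J$ we have $|\varphi-P|\le B(H/4)^m\le T/16$. By V. Markov's inequality,
$$|P''|\le\frac{64}{H^2}\cdot\frac{n^2(n^2-1)}3\cdot\frac{17T}{16}\qquad\text{on }J.$$
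By Rolle's theorem $(\varphi-P)''$ has $m-2$ zeros in $J$, so that on $J$
$$|(\varphi-P)''|\le\frac{M(H/4)^{m-2}}{(m-2)!}=8mnBH^{m-2}\le\frac{16n^2T}{H^2}.$$
Adding these bounds gives the first assertion.

Now let $J$ have length $H$. The divided difference of $\varphi$ at the $n+1$ extreme points of the $n$th Chebyshev polynomial of $J$ is at most $2^{2n-1}H^{-n}\|\varphi\|$ in modulus. If $\|\varphi\|\le BH^m$, it follows that $|\varphi^{(n)}|\le MH/(4m)\le MH/8$ at some point of $J$. Hence $|\varphi^{(n)}|\le9MH/8$ throughout $J$. ∎

For points $0\le z_0<\dots<z_m\le1$ and alternating signs $\sigma_0,\dots,\sigma_m$, put $w_i=\prod_{j\ne i}|z_i-z_j|^{-1}$ and $W=\sum w_i$. Since divided differences of order $m$ vanish on $P_n$,
$$\sum_iw_i\sigma_iP(z_i)=0\qquad(P\in P_n). \tag{4}$$
Let $Q_j\in P_n$ take the value $-\sigma_i$ at $z_i$ for all $i\ne j$. Let $\Delta_j$ be the length of the convex hull of $\{z_i:i\ne j\}$. Since $m\ge2$, each of these hulls contains $z_1$.

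**LEMMA 2.** *Let $\varepsilon\ge0$, and let $r\in P_n$ satisfy $\sigma_ir(z_i)\ge-\varepsilon$ for $i=0,\dots,m$.*

*(i) The polynomial $r$ is a convex combination of $\varepsilon Q_0,\dots,\varepsilon Q_m$.*

*(ii) Suppose that $z_{i+1}-z_i\ge h>0$ for all $i$, and let $a$ be the coefficient of $x^n$ in $r$. Then, with constants depending only on $n$,*
$$|a|=O\!\left(\frac{\varepsilon h^{1-n}}{\min_j\Delta_j}\right),\qquad\|r-a(x-z_1)^n\|=O(\varepsilon h^{1-n}),\qquad\|r\|=O(\varepsilon h^{-n}).$$

*Proof.* If $\varepsilon=0$, then $r=0$ by (4). Otherwise put $\theta_j=w_j\{\sigma_jr(z_j)+\varepsilon\}/(\varepsilon W)\ge0$. By (4) we have $\sum\theta_j=1$ and $\sigma_jQ_j(z_j)+1=W/w_j$. Thus $r$ and $\sum\theta_j\varepsilon Q_j$ agree at every $z_i$, which proves (i).

Each $Q_j$ is a sum of $m$ terms $\pm\prod_{\nu\ne i,j}(x-z_\nu)/(z_i-z_\nu)$. In such a term the denominator has modulus at least $h^{n-1}\Delta_j/2$. The numerator is monic and differs from $(x-z_1)^n$ by at most $n\Delta_j$ on $[0,1]$. Together with (i) and $\Delta_j\ge h$, this gives (ii). ∎

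In the rest of this section, and in Sections 6 and 9, we write
$$e=f-p,\qquad g=f-q,\qquad r=q-p=e-g.$$
Note that $\rho_C\le\rho\le\|g\|$. On each cell $[u,v]$, linear interpolation gives
$$|g(x)|\le\rho_C+\tfrac18(v-u)^2\max_{[u,v]}|g''|. \tag{5}$$

**LEMMA 3.** *Let $f\in C^m[0,1]$ and $\|f^{(m)}\|\le M$. Let $C$ have at least $m$ points, including $0$ and $1$, and let its largest cell have length $d$. Suppose that $0<H\le1$, $\rho\le BH^m$ and $\theta=3n^4d^2/H^2<1$. Then*
$$\|g\|-\rho_C\le\frac{\theta}{1-\theta}BH^m. \tag{6}$$
*If $\rho=BH^m$, then also*
$$\|r\|\le\frac{7n^4Md^2}{(1-\theta)\,n!\,H}. \tag{7}$$

*Proof.* Put $T=\max(\|g\|,BH^m)$. By (5) and Lemma 1, $\|g\|\le\rho_C+\theta T$. Hence $T\le BH^m/(1-\theta)$, and (6) follows.

Let $\rho=BH^m$. Choose $z_0<\dots<z_m$ with $e(z_i)=\sigma_i\rho$, the signs alternating. By (6),
$$\sigma_ir(z_i)\ge\rho-\|g\|\ge-\frac{\theta\rho}{1-\theta}.$$
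The polynomial $-\rho Q_j$ interpolates $e$ at $n+1$ points. Let $P$, of degree at most $n-1$, interpolate $e$ at $n$ of them. By Newton's formula, both $e$ and $-\rho Q_j$ differ from $P$ by at most $\|e^{(n)}\|/n!$. Since $B\le M/(16\,n!)$, Lemma 1 gives
$$\rho\|Q_j\|\le\rho+\frac{2\|e^{(n)}\|}{n!}\le\left(\frac1{16}+\frac94\right)\frac{MH}{n!}\le\frac73\cdot\frac{MH}{n!}.$$
Now (7) follows from Lemma 2(i). ∎

**6. Proof of Theorem 1.** We have $\eta\le3BH^m\le3MH/(16\,n!)$. Therefore (3) gives $3n^4d^2/H^2\le9/128$. In particular $d<1/m$, so that $C$ has more than $m$ points. Let $f$ satisfy (1).

If $\rho<BH^m$, then $BH^m=\eta/3$, because $\rho\ge\rho_1$. By (6), $\|r\|\le\rho+\|g\|<3BH^m=\eta$.

If $\rho\ge BH^m$, apply (7) with $H$ replaced by $(\rho/B)^{1/m}\in[H,1]$. We obtain
$$\|r\|\le\frac{7\cdot128}{119}\cdot\frac{n^4Md^2}{n!\,H}<\eta.\qquad∎$$

**7.** We come to the main result. Put $D(x)=\max(x,1-x)$ and
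$$I=\int_0^1D(x)^{n/2}dx=\frac{4(1-2^{-(n+2)/2})}{n+2},$$
$$\ell=\pi\left(\frac{\rho_*}{K_mM}\right)^{1/m},\qquad\delta=4\left(\frac{\pi^{n-1}\lfloor n/2\rfloor!\,\lceil n/2\rceil!\;\eta\ell}{K_{n-1}M}\right)^{1/2}.$$
The right side of (2) equals $I/\delta$.

**THEOREM 2.** *Fix $n\ge1$. Let $(M,\rho_1,\eta)$ run through any sequence with $M>0$, $\rho_1\ge0$, $\eta>0$ and $\rho_*/M\to0$. Let a finite set $C\subset[0,1]$ be attached to each term.*

*(a) Fix $\gamma\in(0,1)$. Suppose that each $C$ contains $0$ and $1$, that*
$$\int_u^vD(x)^{n/2}dx\le\gamma\delta\qquad\text{for every cell }[u,v], \tag{8}$$
*and that the longest cell meeting $[0,\sqrt\ell\,]\cup[1-\sqrt\ell,1]$ has length $o(\delta)$. Then the sets $C$ are adequate from some term on.*

*(b) If the sets $C$ are adequate, then for every interval $J\subset[0,1]$,*
$$\liminf\ \delta\cdot\#(C\cap J)\ge\int_JD(x)^{n/2}dx.$$

*(c) We have $N\sim I/\delta$. If the sets $C$ are adequate and $\#C\sim N$, then $\#(C\cap J)/\#C\to I^{-1}\int_JD^{n/2}$ for every interval $J\subset[0,1]$.*

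**REMARK 2.** Sets as in (a) can be written down. Let $R=\lceil I/(2\gamma\delta)\rceil$. Take the points
$$\left\{2^{-(n+2)/2}+\left(1-2^{-(n+2)/2}\right)\frac jR\right\}^{2/(n+2)}\qquad(j=0,\dots,R)$$
and their reflections in $1/2$. Each integral in (8) then equals $I/(2R)$. Next divide every cell that meets $[0,\sqrt\ell\,]\cup[1-\sqrt\ell,1]$ into $\lceil\ell^{-1/4}\rceil$ equal parts. Since $\delta=o(\ell)$ by (9) below, this adds $O(\ell^{1/4}/\delta)$ points. The resulting set has $(1+o(1))I/(\gamma\delta)$ points.

Hence (a), with $\gamma\to1$, and (b) give $N\sim I/\delta$. The rest of (c) follows by applying (b) to $J$ and to its complementary intervals. Only (a) and (b) remain to be proved.

**REMARK 3.** By (c), neither equally spaced points nor Chebyshev points are asymptotically best. By (b), applied near an end point, adequate equally spaced sets have at least $(1/I-o(1))N$ points, and $1/I>\max\{1,(n+2)/4\}$.

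**REMARK 4.** The functions used in the proof of (b) satisfy $\|f\|+\|f'\|=o(M)$. For fixed $M$, therefore, Theorem 2 is unchanged if fixed positive bounds for $|f|$ and $|f'|$ are added to (1), as in [2].

**8.** We prepare for the proof of Theorem 2. Dividing $f$, $\rho_1$ and $\eta$ by $M$, we may assume $M=1$. The symbols $O$, $o$ and $\asymp$ refer to the sequence, and $c$ denotes positive constants independent of the term. Statements are meant to hold from some term on. Put $\kappa=\delta^2\ell^{n-1}$. Since $\eta\le2\rho_*\asymp\ell^m$, we have
$$\ell\to0,\qquad\delta^2\asymp\eta\ell,\qquad\delta=o(\ell),\qquad\kappa\asymp\eta\ell^n=o(\ell^m). \tag{9}$$

Let $k=\lfloor m/2\rfloor$, so that $1\le k\le m-1$, and put
$$b_i=\frac{i-m/2}{i!\,(m-i)!}=-b_{m-i},\qquad b=\sum_{i>k}b_i,\qquad\Lambda=\frac{\pi^2K_{m-2}}{K_m}.$$
As $2\,n!\,b_i=\binom n{i-1}-\binom ni$, the sum telescopes to $b=1/\{2\,k!\,(n-k)!\}$. The definition of $\delta$ is thus equivalent to
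$$\eta=\frac{b\Lambda\rho_*\delta^2}{8\ell^{n+2}}. \tag{10}$$

We shall use the Euler spline
$$E(s)=\frac4{\pi K_m}\sum_{\nu=0}^\infty\frac{(-1)^{\nu(m+1)}\cos(2\nu+1)\pi s}{(2\nu+1)^{m+1}}.$$
It is even and of class $C^n$, with $E(s+1)=-E(s)$, $E(0)=1$, and $E'<0$ on $(0,1)$. Its $n$th derivative is piecewise linear with slopes $\pm\pi^m/K_m$. Near $0$ its second derivative is continuous, and $E''(0)=-\Lambda$.

Kolmogorov's theorem [13] reads as follows. *Let $G\in C^n(\mathbb R)$ satisfy $|G|\le1$, and let $G^{(n)}$ have Lipschitz constant at most $\pi^m/K_m$. Then $|G''|\le\Lambda$ almost everywhere, and $G(s)=E(t)$ implies $|G'(s)|\le|E'(t)|$.*

For such a $G$,
$$G(s)=1\ \text{ and }\ G(s')=-1\quad\text{imply}\quad|s-s'|\ge1. \tag{11}$$
Indeed, between $s$ and $s'$ there is an interval with end values $1$ and $-1$, inside which $|G|<1$. On that interval $(E|_{[0,1]})^{-1}\circ G$ changes by 1, and its derivative is at most 1 in modulus.

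**9. Proof of Theorem 2(a).** Suppose that along a subsequence there are functions $f$ satisfying (1) with $\|r\|\ge\eta$. We pass to further subsequences whenever convenient. By (8), $d=O(\delta)$.

*Step 1. The size of $\rho$.* Apply (6) with $BH^m=\max(\rho,\rho_*)$. Here $\theta\to0$ by (9), so
$$\eta\le\rho+\|g\|\le2\rho+o(\max(\rho,\rho_*)).$$
Since also $\rho_1\le\rho$, we get $\rho\ge(1-o(1))\rho_*$. We can therefore apply Lemma 3 with $BH^m=\rho$. Then (7) gives $\eta=O(\eta\ell/H)$, so that $H=O(\ell)$. Define $L$ by $\rho=K_m(L/\pi)^m$, and put $\tau=\rho-\rho_C$. Using (6) again, we have
$$(1-o(1))\ell\le L=O(\ell),\qquad0\le\tau\le\|g\|-\rho_C=O(\kappa). \tag{12}$$
By Lemma 1, $\|e''\|$ and $\|g''\|$ are $O(\ell^{n-1})$. The mean value theorem on intervals of length $\ell$ then shows that $\|e'\|$ and $\|g'\|$ are $O(\ell^n)$.

*Step 2. The shape of $r$.* Choose points $x_0<\dots<x_m$ at which $e$ takes the values $\pm\rho$ alternately. Choose points $y_0<\dots<y_m$ of $C$ at which $g$ takes the values $\pm\rho_C$ alternately. Attach to $x_i$ the sign $\sigma_i$ of $e(x_i)$, and to $y_i$ the sign $\sigma_i'$ of $g(y_i)$. By Step 1, consecutive $x_i$ are at least $c\ell$ apart, and so are consecutive $y_i$.

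Put $\varepsilon_i=\max\{0,|g(x_i)|-\rho_C\}=O(\kappa)$. Since $r=e-g$,
$$\sigma_ir(x_i)\ge\tau-\varepsilon_i,\qquad\sigma_i'r(y_i)\le\tau. \tag{13}$$
Let $a$ be the coefficient of $x^n$ in $r$. Apply Lemma 2(ii) to $r$ at the $x_i$ and to $-r$ at the $y_i$. This gives $a=O(\eta)$ and, uniformly on $[0,1]$,
$$r(x)=a(x-x_1)^n+O(\eta\ell)=a(x-y_1)^n+O(\eta\ell). \tag{14}$$
As $\|r\|\ge\eta$, we have $|a|\asymp\eta$. Replacing $f$ by $-f$ if necessary, we assume $a>0$. Comparing the coefficients of $x^{n-1}$ in (14), we find $x_1-y_1=O(\ell)$.

Put $\xi=x_1$, and call a point *near* if its distance from $\xi$ is $O(\ell)$. We may assume that each $x_i$ is either near or satisfies $|x_i-\xi|/\ell\to\infty$. Since $a\asymp\kappa\ell^{-n}$, the first estimate of Lemma 2(ii) gives $\min_j\Delta_j=O(\ell)$ for the points $x_i$. So at most one of them, say $x_j$, fails to be near. In that case the weights of the $x_i$ satisfy
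$$w_j=O(|x_j-\xi|^{-m}),\qquad w_1\ge c\,\ell^{-n}|x_j-\xi|^{-1},$$
and hence $w_j/W\to0$.

Let $\varepsilon$ be the largest $\varepsilon_i$ belonging to a near point $x_i$. By (4) and (13), $\tau\le\sum w_i\varepsilon_i/W$. Consequently
$$\bar\varepsilon:=\max(\varepsilon,\tau)=\varepsilon+o(\kappa). \tag{15}$$

*Step 3. Joining the two alternating sets.* Let $x^*$ be that one of $x_k,x_{k+1}$ whose sign is $(-1)^{m-k}$. Let $y^*$ be that one of $y_k,y_{k+1}$ whose sign is $-(-1)^{m-k}$. We define points
$$z_0<\dots<z_k\le z_{k+1}<\dots<z_m$$
as follows.

If $x^*\le y^*$, take $x^*$ with its $k$ immediate predecessors among the $x_i$, followed by $y^*$ with its $m-k-1$ immediate successors among the $y_i$. Then $z_i$ carries the sign $(-1)^{m-i}$.

If $y^*<x^*$, take $y^*$ with its $k$ immediate predecessors among the $y_i$, followed by $x^*$ with its $m-k-1$ immediate successors among the $x_i$. Then $z_i$ carries the sign $-(-1)^{m-i}$.

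Put $u_i=(-1)^{m-i}r(z_i)$. In both cases (13) yields nonnegative numbers $\alpha,\beta=O(\kappa)$ such that
$$-u_i\le\alpha\quad(i\le k),\qquad u_i\le\beta\quad(i>k). \tag{16}$$
For $t=k$ or $t=k+1$, the $m$ points $z_i$ with $i\ne t$ are distinct, and $a$ is the divided difference of $r$ on them. Writing $v_{it}=\prod_{j\ne i,t}|z_i-z_j|^{-1}$, we obtain
$$a=\sum_{i>t}v_{it}u_i-\sum_{i<t}v_{it}u_i\le\alpha\sum_{i<t}v_{it}+\beta\sum_{i>t}v_{it}. \tag{17}$$

Take $t=k$. The points involved are at least $c\ell$ apart and include $z_0$ and $z_m$. Therefore
$$a=O\!\left(\frac{(\alpha+\beta)\,\ell^{1-n}}{z_m-z_0}\right). \tag{18}$$
Since $a\asymp\kappa\ell^{-n}$, this forces $z_m-z_0=O(\ell)$. One of $z_0,z_1$ is $x_1$ or $y_1$, so all the $z_i$ are near. By (13), we may now take $\alpha$ and $\beta$ in (16) to be $\tau$ and $\bar\varepsilon-\tau$ in a suitable order. Thus (17) and (18) hold with
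$$\alpha,\beta\ge0,\qquad\alpha+\beta=\bar\varepsilon. \tag{19}$$
By (14), $r(z_i)=O(\eta\ell)=o(\rho)$. Hence the numbers $g(z_i)/\rho$ tend to $1$ and $-1$ alternately.

*Step 4. The ends of the interval.* Suppose that $\min(\xi,1-\xi)=O(\ell)$ along a subsequence. The cells containing near points then have length $o(\delta)$, and (5) gives $\varepsilon=o(\kappa)$. By (15), (18) and (19), $a=o(\kappa\ell^{-n})=o(\eta)$, which is false. Hence $\min(\xi,1-\xi)/\ell\to\infty$.

*Step 5. The constant.* The functions $s\mapsto g(\xi+Ls)/\rho$ are defined on intervals that exhaust $\mathbb R$. They are bounded by $1+o(1)$, and their $m$th derivatives are bounded by $\pi^m/K_m$. By Taylor's formula the intermediate derivatives are bounded too. A subsequence therefore converges locally uniformly, with its derivatives up to order $n$, to a function satisfying the hypotheses of Kolmogorov's theorem.

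By (11) and the last sentence of Step 3, $|z_i-z_j|\ge(1-o(1))|i-j|L$. Thus
$$v_{it}\le(1+o(1))\,L^{-n}\frac{|i-t|}{i!\,(m-i)!}.$$
If $m$ is even, use (17) with $t=k$. If $m$ is odd, take the mean of (17) for $t=k$ and $t=k+1$. In either case
$$a\le(1+o(1))L^{-n}\Big(\alpha\sum_{i\le k}|b_i|+\beta\sum_{i>k}b_i\Big)=(1+o(1))\,bL^{-n}\bar\varepsilon. \tag{20}$$

On the cells containing the near points $x_i$ we have $|g''|\le(1+o(1))\Lambda\rho/L^2$. For $n\ge2$ this follows from Kolmogorov's theorem and the convergence of the second derivatives. For $n=1$ it holds because $\Lambda\rho/L^2=1$. By (8), these cells have length at most $(1+o(1))\gamma\delta D(\xi)^{-n/2}$. So (5) and (15) give
$$\bar\varepsilon\le\frac{\gamma^2\delta^2\Lambda\rho}{8L^2D(\xi)^n}+o(\kappa).$$
Combine this with (14), (20), (10) and the identity $\rho/L^m=\rho_*/\ell^m$. We find
$$\|r\|=aD(\xi)^n+o(\eta)\le\gamma^2\frac{b\Lambda\rho\,\delta^2}{8L^{n+2}}+o(\eta)=\gamma^2\frac\ell L\,\eta+o(\eta).$$
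By (12) the right side is less than $\eta$, a contradiction. ∎

**10. Proof of Theorem 2(b).** Let $J$ and $J_0$ be closed subintervals of $(0,1)$, with $J$ in the interior of $J_0$. It suffices to prove
$$\liminf\ \delta\cdot\#(C\cap J_0)\ge\int_JD^{n/2}. \tag{21}$$

*Step 1. A smoothed Euler spline.* For every $\zeta\in(0,1/2]$ there is a function $F\in C^\infty(\mathbb R)$ of compact support with the following properties:

- $F(i)=(-1)^i$ for $i=0,\dots,m$, and $|F|<1$ at all other points;
- $F''(i)=-(-1)^i\Lambda_\zeta$ for $i=0,\dots,m$, where $|\Lambda_\zeta-\Lambda|<\zeta\Lambda$;
- $\max|F^{(m)}|<(1+\zeta)\pi^m/K_m$.

To obtain it, convolve $E$ with a smooth, even, nonnegative kernel of integral 1 and small support. This preserves the symmetries of $E$ and the bound for its $m$th derivative. The convolution is close to $E$ uniformly, and in $C^2$ on a fixed neighbourhood of $0$. Its modulus therefore attains its maximum exactly at the integers. Divide by this maximum. Then multiply by a smooth cutoff with values in $[0,1]$ that equals 1 precisely on $[-1/4,m+1/4]$ and has sufficiently small derivatives of orders $1,\dots,m$.

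*Step 2. Adequate sets have no large gaps.* Put $\Gamma=\max_{y\in J_0}\operatorname{dist}(y,C)$. We claim that $\Gamma=o(\ell)$.

If not, then along a subsequence there are points $y\in J_0$ with $\operatorname{dist}(y,C)\ge c\ell$. Take $F$ with $\zeta=1/2$. Fix a smooth $\varphi\ge0$, supported in $|s|\le\min(c/16,1/4)$, with $\varphi(0)>0$ and $|\varphi^{(m)}|\le\pi^m/K_m$. Put
$$f_1(x)=8\rho_*F\Big(\frac{x-y}{8\ell}\Big),\qquad f_2(x)=8\rho_*(F+\varphi)\Big(\frac{x-y}{8\ell}\Big).$$
Their $m$th derivatives are at most $20/8^m<1$ in modulus. At the points $y+8i\ell$ $(0\le i\le m)$ both functions alternate in sign, with modulus at least $8\rho_*$. Their errors of best approximation are thus at least $8\rho_*$, and both satisfy (1).

The two functions agree on $C$, and the best approximation to $f_1$ is $0$. Since $C$ is adequate, the best approximation $p_2$ to $f_2$ satisfies $\|p_2\|<2\eta\le4\rho_*$. Hence every point where $|f_2-p_2|$ is maximal lies in the support of $f_2$. This support has diameter $O(\ell)$, so by Markov's inequality the oscillation of $p_2$ on it is $o(\rho_*)$.

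It follows that $f_2$ is within $o(\rho_*)$ of its maximum at each positive extreme point of $f_2-p_2$, and within $o(\rho_*)$ of its minimum at each negative one. But $F+\varphi$ attains its maximum only in $[-1/4,1/4]$, and its minimum only in $[1,m]$. So all the positive extreme points precede all the negative ones. This contradicts alternation at $m+1\ge3$ points, and the claim is proved.

*Step 3. A bound for the local gaps.* Put $\lambda=\{\ell(\Gamma+\delta)\}^{1/2}$, so that $\Gamma+\delta=o(\lambda)$ and $\lambda=o(\ell)$. Define the positive continuous function
$$\omega(x)=2\max_{|y-x|\le\lambda}\operatorname{dist}(y,C).$$
Fix $\zeta\in(0,1/2]$ and a corresponding $F$, and put
$$\rho_0=(1+\zeta)\rho_*,\qquad L=(1+\zeta)\ell,\qquad\Theta=(1+\zeta/2)(1+\zeta)^{m}\Lambda/\Lambda_\zeta.$$
We claim that, from some term on,
$$D(\xi)^n\sum_{i>k}\frac{b_i}b\,\omega(\xi+iL)^2\le\Theta\delta^2\qquad\text{for all }\xi\in J. \tag{22}$$

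Suppose that (22) fails at a point $\xi$, along a subsequence. We shall construct a function for which $C$ is not adequate.

Each of the intervals $|x-\xi-iL|\le\lambda$ $(0\le i\le m)$ contains a point of $C$. By continuity we can choose a point $z_i$ in the $i$th interval so that the distances $t_i=\operatorname{dist}(z_i,C)$ satisfy
$$t_i=0\quad(i\le k),\qquad D(\xi)^n\sum_{i>k}\frac{b_i}b(2t_i)^2=\Theta\delta^2. \tag{23}$$
In particular $t_i=O(\delta)$.

Write $s=(x-\xi)/L$ and $s_i=(z_i-\xi)/L=i+o(1)$. Fix a smooth function $\varphi_0$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. Put
$$\psi(s)=s-\sum_{i=0}^m(s_i-i)\varphi_0(s-i),\qquad f_0(x)=\rho_0F(\psi(s)).$$
The difference $\psi(s)-s$ tends to zero uniformly, with each of its derivatives. On a neighbourhood of $s_i$ of fixed size, $\psi$ is the translation taking $s_i$ to $i$. Since $\rho_0L^{-m}\pi^m/K_m=(1+\zeta)^{-n}$, the properties of $F$ give $\|f_0^{(m)}\|\le1-c$ and
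$$(-1)^if_0(x)=\rho_0-(1+o(1))\frac{\rho_0\Lambda_\zeta(x-z_i)^2}{2L^2}\qquad(|x-z_i|\le\lambda), \tag{24}$$
$$|f_0(x)|\le\rho_0-c\rho_0\lambda^2/L^2\qquad(\min_i|x-z_i|>\lambda). \tag{25}$$

Let $w_i$ and $W$ be formed from the points $z_i$, and put
$$\varepsilon_i=\frac{\rho_0\Lambda_\zeta t_i^2}{2L^2},\qquad\tau=\frac1W\sum_iw_i\varepsilon_i.$$
These numbers are $O(\kappa)$. There is an $r\in P_n$ with
$$(-1)^ir(z_i)=\tau-\varepsilon_i\qquad(i=0,\dots,m),$$
because the divided difference of order $m$ of these data vanishes. As a polynomial in $s$, $r$ has coefficients $O(\kappa)$. Hence
$$r^{(j)}(x)=O(\kappa\ell^{-j})\qquad\text{when }x-\xi=O(\ell). \tag{26}$$
For the same reason $\|r\|=|a|D(\xi)^n+o(\eta)$, where $a$ is the coefficient of $x^n$ in $r$.

The number $a$ is the divided difference of $(x-\xi-mL/2)\,r(x)$ on $z_0,\dots,z_m$. Also $w_i(z_i-\xi-mL/2)=L^{-n}(b_i+o(1))$. Since $\sum_{i=0}^mb_i=0$, we get
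$$|a|=L^{-n}\Big|\sum_i(b_i+o(1))(\tau-\varepsilon_i)\Big|=L^{-n}\sum_{i>k}b_i\varepsilon_i+o(\eta).$$
By (23) and (10),
$$\|r\|=\frac{b\Lambda_\zeta\rho_0\Theta\delta^2}{8L^{n+2}}+o(\eta)=(1+\zeta/2+o(1))\,\eta. \tag{27}$$

Fix $T\ge m+1$ such that $[-T,T]$ contains the support of $F$. Fix a smooth function $\chi$ of compact support, with $0\le\chi\le1$ and $\chi=1$ on $[-T,T]$. Our function is
$$f(x)=f_0(x)+\tfrac12\{1-\chi(s)\}\,r(x).$$
By (26) and $r^{(m)}=0$, the $m$th derivative of the second term is $O(\kappa\ell^{-m})=o(1)$. So $\|f^{(m)}\|\le1$.

For $|s|\le T$ we have $f=f_0$. For $|s|>T$ we have $f_0=0$, and (26), (27) and $\eta\le2\rho_*$ give
$$\max(|f|,|f-r|)\le\tfrac12\|r\|+O(\kappa)\le(1+\zeta/2+o(1))\rho_*\le(1-c)\rho_0. \tag{28}$$
Thus $\|f\|=\rho_0$ and $f(z_i)=(-1)^i\rho_0$. Therefore $p=0$ and $\rho=\rho_0\ge\rho_1$, and $f$ satisfies (1).

We next locate $q$. Since $\kappa=o(\rho_0\lambda^2/L^2)$, it follows from (25), (26) and (28) that $|f-r|\le\rho_0-\tau$ at all points farther than $\lambda$ from every $z_i$.

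Now let $x\in C$ and $|x-z_i|\le\lambda$. Then $|x-z_i|\ge t_i$, and $r(x)=r(z_i)+o(\kappa)$ by (26). So (24) gives
$$0<(-1)^i(f-r)(x)\le\rho_0-\varepsilon_i-(\tau-\varepsilon_i)+o(\kappa)=\rho_0-\tau+o(\kappa).$$
At a point $y_i$ of $C$ closest to $z_i$, the upper bound is attained up to $o(\kappa)$. We conclude that $\rho_C\le\max_C|f-r|\le\rho_0-\tau+o(\kappa)$, and then that
$$(-1)^i(q-r)(y_i)\ge(-1)^i(f-r)(y_i)-\rho_C\ge-o(\kappa).$$
Consecutive $y_i$ are $(1+o(1))L$ apart. Lemma 2(ii) now gives $\|q-r\|=o(\kappa\ell^{-n})=o(\eta)$. By (27), $\|q-p\|=\|q\|>\eta$. This contradicts the adequacy of $C$, and (22) is proved.

*Step 4. Counting the points.* The weights $b_i/b$ $(i>k)$ are positive and have sum 1. By (22) and the convexity of $t\mapsto t^{-1/2}$,
$$\sum_{i>k}\frac{b_i}b\cdot\frac1{\omega(\xi+iL)}\ge\frac{D(\xi)^{n/2}}{\delta\sqrt\Theta}\qquad(\xi\in J). \tag{29}$$

Let $x=\xi+iL$ with $\xi\in J$. The interval $[x-\lambda-\Gamma,x+\lambda+\Gamma]$ lies in $J_0$. Every point of $[x-\lambda,x+\lambda]$ is within $\omega(x)/2\le\Gamma$ of a point of $C$. Hence
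$$\frac{2\lambda}{\omega(x)}\le\#\big(C\cap[x-\lambda-\Gamma,\;x+\lambda+\Gamma]\big).$$
Integrate this over $\xi\in J$. Each point of $C\cap J_0$ contributes at most $2\lambda+2\Gamma$ to the right side, so
$$\int_J\frac{d\xi}{\omega(\xi+iL)}\le\Big(1+\frac\Gamma\lambda\Big)\,\#(C\cap J_0).$$
Since $\Gamma=o(\lambda)$, integration of (29) gives
$$\liminf\ \delta\cdot\#(C\cap J_0)\ge\Theta^{-1/2}\int_JD^{n/2}.$$
As $\zeta\to0$ we have $\Theta\to1$. This proves (21) and completes the proof of Theorem 2. ∎
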